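\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\pre}{pre}

\title{On the Redundancy Needed by Neighborhood Trees\\ to Match Weisfeiler-Leman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks compute on unfolding trees, which repeat the same vertices many times. The $k$-redundant neighborhood trees of Bause et al.\ prune these repetitions. The two kinds of trees are known to be incomparable on node level, and neighborhood trees were conjectured to be the more expressive ones on graph level. We disprove this conjecture for every $k$ and determine asymptotically how much redundancy is needed to make it true. For every large $n$ there are two connected unlabeled graphs with $n$ vertices and maximum degree three that the Weisfeiler-Leman algorithm distinguishes, although their neighborhood trees agree for all heights and all $k\le n-O(n^{3/4})$. No such pair exists for $k\ge n$. The same threshold holds for distinguishing the vertices of a single graph.
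\end{abstract}

\section{Introduction}
A message passing neural network (MPNN) computes the embedding of a vertex from its unfolding tree, and suitable MPNNs are exactly as expressive as the Weisfeiler-Leman algorithm ($1$-WL)~\cite{Morris,Xu}. Unfolding trees can grow exponentially with their height, which contributes to \emph{oversquashing}~\cite{Alon}. Bause, Moustafa, Langguth, Gansterer and Kriege~\cite{Bause} therefore base their architecture DAG-MLP on \emph{$k$-redundant neighborhood trees} ($k$-NTs). In these trees a vertex may reappear at most $k$ levels below its first occurrence.

Pruning changes what a network can distinguish. By~\cite[Theorem~3]{Bause}, $k$-NTs and unfolding trees are incomparable on node level, where the loss of expressivity is demonstrated by an example for $1$-NTs. The two graphs of that example still have different multisets of neighborhood trees. This led to the conjecture that nothing is lost on graph level, so that $k$-NTs are strictly more expressive than $1$-WL for graph classification~\cite[Section~4.4]{Bause}.

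\paragraph{Our contribution.}
We prove that $k$-NTs and unfolding trees are incomparable on graph level for every $k$. On graphs with $n$ vertices, incomparability persists up to $k=n-O(n^{3/4})$, even for connected unlabeled graphs of maximum degree three (Theorem~\ref{thm:main}). This range is optimal up to the lower-order term, since $k$-NTs subsume $1$-WL for $k\ge n$. We obtain the same bounds for two vertices of one graph. Thus neighborhood trees are guaranteed to match $1$-WL only if their first $n-o(n)$ levels are not pruned at all. We also give a counterexample with $18$ vertices for the values $k\le1$ used in practice. A variant of it answers the corresponding question for the trees underlying RFGNN, which was left open in~\cite[Section~4.5]{Bause}.

\section{Related Work}
\begin{table}[tb]
\centering
\caption{Cases in which unfolding trees succeed and $k$-NTs of unbounded height fail. The last two rows are impossible for $k\ge n$, where $n$ is the number of vertices.}
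\label{tab:results}
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Objects to be distinguished} & \textbf{Redundancy}\\
\midrule
Example in~\cite{Bause} & two vertices in graphs of different order & $k=1$\\
Proposition~\ref{prop:small} & two graphs with $18$ vertices & $k\le1$\\
Theorem~\ref{thm:main} & two graphs of maximum degree three & $k\le n-O(n^{3/4})$\\
Theorem~\ref{thm:main} & two vertices of one such graph & $k\le n-O(n^{3/4})$\\
\bottomrule
\end{tabular}
\end{table}

Neighborhood trees were introduced in~\cite{Bause} and, for approximating the graph edit distance, in~\cite{GED}. RFGNN~\cite{Chen} reduces redundancy in a different way, by aggregating along paths. ID-GNN~\cite{You} keeps the unfolding tree and marks all occurrences of its root. Table~\ref{tab:results} compares our results with the example of~\cite{Bause}.

Our construction is related to lower bounds on the number of iterations of $1$-WL. Krebs and Verbitsky~\cite{KV} gave pairs of graphs that are distinguished only after $(1-o(1))n$ iterations. Kiefer and McKay~\cite{KM} gave graphs on which the coloring needs $n-1$ iterations to stabilize. Such bounds do not transfer directly to our setting. A $k$-NT extends beyond depth $k$, and its pruning depends on distances from the root. We therefore construct graphs on which refinement remains slow \emph{whichever vertex is marked}.

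We use the parity gate of Cai, F\"urer and Immerman~\cite{CFI}. Gadgets that pass information in only one direction appear in the work of Grohe~\cite{Grohe}, and layered parity constraints were used to slow down refinement by Berkholz and Nordstr\"om~\cite{BN}. Splitting a family of parallel paths along a binary hierarchy is reminiscent of the construction of Berkholz, Bonsma and Grohe~\cite{BBG}. All properties of our gadgets are proved below.

\section{Preliminaries}
This section fixes the notation and collects the standard facts we need.

\paragraph{Graph theory.}
Graphs are finite, simple and undirected, and may carry vertex labels $\mu$. We write $d(u,v)$ for the distance and $\simeq$ for isomorphism, which has to preserve labels and roots. A partition of the vertices is \emph{equitable} if any two vertices in the same class have equally many neighbors in every class. It is equitable \emph{for a set of edges} if this holds when only those edges are counted.

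\paragraph{Weisfeiler-Leman and unfolding trees.}
In round $0$ of $1$-WL, the color of a vertex is its label. Its color in round $i+1$ consists of its color in round $i$ and the multiset of the round-$i$ colors of its neighbors. The nodes of the \emph{unfolding tree} $F_i^v$ are the walks of length at most $i$ starting at $v$. Each is labeled like its last vertex, and its children are its extensions by one edge. Two vertices have the same color in round $i$ if and only if their trees $F_i$ are isomorphic, see~\cite[Section~3]{Bause}.

When comparing two graphs, we run the algorithm on their disjoint union. Once a round splits no class, no later round does. The resulting \emph{stable coloring} is the coarsest equitable partition refining the labels. Two vertices have the same stable color if and only if their trees $F_\infty$ are isomorphic. If $u$ and $u'$ have the same stable color, then by equitability every walk from $u$ has a \emph{lift} at $u'$, that is, a walk from $u'$ with the same sequence of stable colors.

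\paragraph{Neighborhood trees.}
A vertex $u$ first occurs in the unfolding tree of $v$ at depth $d(v,u)$. Hence~\cite[Definition~2]{Bause} can be stated as follows.

\begin{definition}[$k$-NT]
The tree $T_{i,k}^v$ is the subtree of $F_i^v$ formed by the walks $(v=u_0,\dots,u_j)$ with $j-d(v,u_j)\le k$.
\end{definition}

The quantity $j-d(v,u_j)$ never decreases along a walk, so this is a tree. It is the truncation of $T_{\infty,k}^v$ at depth $i$, and it equals $F_i^v$ for $i\le k$. In a connected graph of diameter $\delta$ its height is at most $k+\delta$. We say that $k$-NTs \emph{distinguish} two graphs if their multisets of trees $T_{\infty,k}^v$ differ, and similarly for unfolding trees.

\section{Neighborhood Trees on Graph Level}
We first bound the information in a $k$-NT by $1$-WL with a marked root. We then build a gadget that delays refinement by almost one round per vertex, and chain copies of it so that one mark can bypass only a few of them. The main theorem follows in Section~\ref{sec:main}.

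\subsection{Marking the Root}
Let $(G,v)$ be the graph $G$ with a mark added to the label of $v$. We write $(G,v)\equiv_R(H,w)$ if $v$ and $w$ have the same color after $R$ rounds on these marked graphs.

\begin{lemma}\label{lem:mark}
Let $G$ and $H$ be connected with diameter at most $\delta$. If $(G,v)\equiv_R(H,w)$ and $k\le R-2\delta$, then $T_{i,k}^v(G)\simeq T_{i,k}^w(H)$ for all $i\le\infty$.
\end{lemma}
\begin{proof}
Take an isomorphism between the marked unfolding trees of height $R$. Consider a node of depth at most $k+\delta$ that represents a vertex $u$. At least $\delta$ levels remain below it. Hence the distance from $u$ to the marked vertex is the distance from the node to its nearest marked descendant, possibly itself. The isomorphism preserves this number and the depth, so it preserves membership in the $k$-NT. Deeper nodes belong to neither $k$-NT.
\end{proof}

We establish $\equiv_R$ by exhibiting partitions that stay ahead of the algorithm. A partition $P'$ \emph{follows} $P$ if it refines $P$ and any two vertices in the same class of $P'$ have equally many neighbors in every class of $P$. It suffices to check the counts separately for each part of a decomposition of the edge set. They agree automatically on every part for which $P$ is equitable.

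\begin{lemma}\label{lem:follow}
Let $G$ and $G'$ have the same vertices and labels. Let $P_0,\dots,P_R$ be partitions such that $P_0$ refines the labels and contains $\{v\}$, and each $P_{i+1}$ follows $P_i$ in $G$. Suppose that every vertex has as many neighbors in each class of $P_R$ in $G$ as it has in $G'$. Then $(G,v)\equiv_R(G',v)$.
\end{lemma}
\begin{proof}
We show by induction that the round-$i$ colorings of $(G,v)$ and $(G',v)$ are the same function, and that this function is constant on the classes of $P_i$. This is clear for $i=0$. If it holds for some $i<R$, the next color of a vertex is determined by its class in $P_i$ and its numbers of neighbors in the classes of $P_i$. These data are the same in both graphs, since $P_R$ refines $P_i$. They are constant on the classes of $P_{i+1}$, since $P_{i+1}$ follows $P_i$.
\end{proof}

\subsection{A Delay Gadget}
The gadget consists of $t$ long parallel paths and a comparatively small core. When a split of the family of paths has traveled from one end to the other, the core starts the next split. This happens $t-1$ times.

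\paragraph{Construction.}
Let $t=2^m$ with $m\ge1$, and let $s\ge1$. Let $B$ be the tree on the words $\{0,1\}^{\le m}\cup\{{*},{*}0,{*}1\}$, rooted at the empty word $\varepsilon$, in which the parent of a word is obtained by deleting its last symbol. The \emph{type} of a word records its length modulo $3$, whether it is empty, and whether it starts with $*$. List the binary words of length less than $m$ as $\nu_1=\varepsilon,\nu_2,\dots,\nu_{t-1}$ in order of nondecreasing length, and put $\nu_t={*}$.

The \emph{core} has the vertices $(\sigma,\tau,e)\in B\times B\times\{0,1\}$. We call $\sigma$ the \emph{row} and $\tau$ the \emph{column}. There are two kinds of core edges.
\begin{itemize}
\item A \emph{tree edge} changes either the row or the column to an adjacent word of $B$ and keeps the other two coordinates. All such edges are present.
\item A \emph{rung} joins $(\sigma,\tau,0)$ to $(\sigma,\tau,1)$, with the following exceptions. For $1\le i\le t-1$, in the column $\tau=\nu_{i+1}1$, the rung at $(\nu_i\alpha,\tau,0)$ leads to $(\nu_i\bar\alpha,\tau,1)$ instead, where $\alpha\in\{0,1\}$ and $\bar\alpha=1-\alpha$. These two rungs form \emph{crossing $i$}.
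\end{itemize}
Write $x_\tau=(\varepsilon,\tau,0)$ and $y_\sigma=(\sigma,\varepsilon,0)$. For every $\omega\in\{0,1\}^m$ we add a \emph{wire}, which is a path
\[
x_\omega=w_{\omega,0},\ w_{\omega,1},\ \dots,\ w_{\omega,s},\ w_{\omega,s+1}=y_\omega
\]
with $s$ new vertices. This completes the gadget $D$. Its \emph{input} is the pair $a^\alpha=x_\alpha$ and its \emph{output} is the pair $b^\alpha=x_{*\alpha}$, for $\alpha\in\{0,1\}$. A core vertex is labeled by $e$ and the types of its row and column. Inner wire vertices have the label $0$.

\paragraph{States.}
The \emph{swap at $\nu_i$} exchanges the prefixes $\nu_i0$ and $\nu_i1$. It is a type-preserving automorphism of $B$. For $0\le j\le t-1$, let $\pi_j$ be the orbit partition of the group generated by the swaps at $\nu_{j+1},\dots,\nu_t$. Then $\pi_{j+1}$ refines $\pi_j$. A swap at $\nu$ moves only proper extensions of $\nu$, and every word in our list comes after its proper prefixes. Therefore
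\begin{equation}\label{eq:orbits}
\nu_i0\text{ and }\nu_i1\text{ are singletons of }\pi_j\text{ if }i\le j,\text{ and share a class of }\pi_j\text{ if }i>j.
\end{equation}

A \emph{state} is one of the following partitions of $D$. In the first two cases, core vertices are equivalent if they have the same $e$, equivalent rows and equivalent columns. Each \emph{layer} $\{w_{\omega,q}\mid\omega\in\{0,1\}^m\}$ with $1\le q\le s$ is partitioned separately, according to the index $\omega$.
\begin{itemize}
\item \emph{Idle.} Rows, columns and layers use $\pi_0$. There is also an idle state \emph{with split output}, in which the columns ${*}0$ and ${*}1$ are separated. Its column partition is the orbit partition obtained by omitting the swap at $\nu_t$.
\item \emph{Active $(j,r)$}, for $0\le j\le t-2$ and $0\le r\le s$. The columns and the layers $q\le r$ use $\pi_{j+1}$. The rows and the layers $q>r$ use $\pi_j$.
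\item \emph{Done.} All classes are singletons.
\end{itemize}
The description of the layers is also valid for $q=0$ and $q=s+1$. Every state refines the labels and the idle state with unsplit output. The input and the output each form either one class or two singletons, in which case we call the pair \emph{split}. In an active state the input is split and the output is not. We order the $(t-1)(s+1)$ active states lexicographically and let the state done succeed the last one.

\begin{lemma}\label{lem:states}
\leavevmode
\begin{enumerate}
\item[(a)] The idle states and the state done are equitable in $D$. Every active state is followed in $D$ by its successor.
\item[(b)] Moving crossing $t-1$ from column ${*}1$ to column ${*}0$ does not change the number of neighbors of any vertex in any class of an idle state.
\end{enumerate}
\end{lemma}
\begin{proof}
Every state is equitable for the tree edges, because rows and columns are partitioned into orbits of groups of automorphisms of $B$.

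Next consider the rungs in an active state $(j,r)$, or in an idle state, for which we put $j=0$. By~\eqref{eq:orbits}, the rung at $(\sigma,\tau,e)$ ends in the class of $(\sigma,\tau,1-e)$ unless it belongs to a crossing $i\le j$. In that case the row is a singleton of $\pi_j$ and the column $\nu_{i+1}1$ is a singleton of $\pi_{j+1}$, so $(\sigma,\tau,e)$ is a singleton. Hence the state is equitable for the rungs. In an idle state the exception does not occur, whether or not the last crossing is moved. This proves (b).

The idle states are equitable for the wires, since all layers use $\pi_0$. Finally consider an active state $(j,r)$. Its successor refines it. For the wires, it suffices that the new partition of each layer refines the old partitions of the adjacent layers. If $r<s$, the layers $q\le r+1$ now use $\pi_{j+1}$, while the other layers and their neighbors all used $\pi_j$. If $r=s$, every layer now uses a refinement of $\pi_{j+1}$. The condition holds in both cases.
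\end{proof}

\subsection{Chaining the Gadgets}
Let $g\ge10$. Take copies $D_1,\dots,D_{g+2}$ of $D$, with inputs $a_l^\alpha$ and outputs $b_l^\alpha$. Add six \emph{sources} $b_j^\alpha$, where $j\in\{-2,-1,0\}$ and $\alpha\in\{0,1\}$, each with a label of its own. Define
\[
\pre(l)=\{l-3,l-1\}\quad(1\le l\le g),\qquad \pre(g+1)=\{0,g-4\},\qquad \pre(g+2)=\{0,g\}.
\]
For each $l$, with $\pre(l)=\{j,j'\}$, add a \emph{gate} of four vertices indexed by $(\alpha,\beta)\in\{0,1\}^2$. The vertex $(\alpha,\beta)$ is adjacent to $b_j^\alpha$, $b_{j'}^\beta$ and $a_l^{\alpha\oplus\beta}$. This gate and $D_l$ form \emph{block $l$}.

Gate vertices get a new label. We then extend the labels of the core and gate vertices of block $l$ by a \emph{tag}. The tag is $l\bmod3$ for $l\le g$, and the last two blocks each have a tag of their own. The total number of labels is bounded by an absolute constant.

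We obtain two graphs $X$ and $Y$ by adding two \emph{final edges}:
\[
b_{g+1}^\alpha b_{g+2}^\alpha\ \text{ in }X,\qquad b_{g+1}^\alpha b_{g+2}^{\bar\alpha}\ \text{ in }Y\qquad(\alpha\in\{0,1\}).
\]
We first show that $1$-WL eventually detects this difference.

\begin{lemma}\label{lem:wl}
The stable color of the vertex $b_{g+1}^1$ of $X$ does not occur in $Y$, and it differs from that of the vertex $b_{g+1}^0$ of $X$.
\end{lemma}
\begin{proof}
Let $\chi$ be the stable coloring of the disjoint union. The labels of two consecutive vertices of a walk show whether the step stays within a core. If so, they show whether it is a rung or a tree edge and, for a tree edge, which coordinate moves and whether it moves towards the root. Lifts preserve all of this.

Call $\chi(y_\sigma)$ the \emph{row color} of a core vertex $(\sigma,\tau,e)$ of the same gadget. The vertex $y_\sigma$ is reached by moving the column up to $\varepsilon$ and then taking the rung if $e=1$. Column $\varepsilon$ has no crossing. Lifting this walk therefore shows that equally colored core vertices have equal row colors.

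Call $x_\tau$ \emph{flagged} if some rung in column $\tau$ has ends with different row colors. Lifting the walk from $x_\tau$ within its column to that rung and across it shows that every vertex with the color of a flagged vertex is flagged. If column $\tau$ has no crossing, then $x_\tau$ is not flagged.

Suppose that $\chi(x_{\nu_i0})\ne\chi(x_{\nu_i1})$ in some gadget, where $i\le t-1$. We claim that $\chi(y_{\nu_i0})\ne\chi(y_{\nu_i1})$. Otherwise, take a walk from $y_{\nu_i0}$ down to a wire end $y_\omega$, along the wire, and up to $x_{\nu_i0}$. Its lift at $y_{\nu_i1}$ goes down to a wire end $y_{\omega'}$, where $\omega'$ extends $\nu_i1$. The two ends of a wire have different labels, so the lift leaves the wire at $x_{\omega'}$. It then ends in $x_{\nu_i1}$, a contradiction.

By the claim, crossing $i$ makes $x_{\nu_{i+1}1}$ flagged. The vertex $x_{\nu_{i+1}0}$ is not flagged, so the two have different colors. Induction on $i$ gives
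\begin{equation}\label{eq:flag}
\chi(a_l^0)\ne\chi(a_l^1)\quad\Longrightarrow\quad b_l^1\text{ is flagged and }b_l^0\text{ is not.}
\end{equation}

No label occurs in two of the three pairs adjacent to a gate. So if $\chi(b_j^0)\ne\chi(b_j^1)$ for both $j\in\pre(l)$, the four vertices of gate $l$ have distinct colors. The vertices $a_l^0$ and $a_l^1$ are adjacent to disjoint halves of this gate and to no other gate, so their colors differ. Starting from the sources, induction on $l$ shows that the conclusion of~\eqref{eq:flag} holds for all $l$ in both graphs. This proves the second assertion.

In $X$, the vertex $b_{g+1}^1$ is flagged and has a flagged neighbor with the tag of block $g+2$. The only flagged vertex of $Y$ with the same label is $b_{g+1}^1$. Its only neighbor with that tag is $b_{g+2}^0$, which is not flagged. This proves the first assertion.
\end{proof}

A mark inside block $i$ can split the outputs with indices $i-3$, $i-1$ and $i$. The offsets in $\pre$ are chosen so that this does not start a second wave of refinement along the chain.

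\begin{lemma}\label{lem:slow}
Let $R=(g-9)(t-1)(s+1)-1$. Then $(X,v)\equiv_R(Y,v)$ for every vertex $v$, and $(X,b_{g+1}^0)\equiv_R(X,b_{g+1}^1)$.
\end{lemma}
\begin{proof}
A set $S$ of indices \emph{enables} $j\in\{1,\dots,g+2\}$ if $\pre(j)\subseteq S$. Let $K\subseteq\{-2,\dots,g+2\}$ contain both or neither of $g+1$ and $g+2$, and put
\[
S_l=\{-2,\dots,l-1\}\cup K\qquad(1\le l\le g-4).
\]
Call $l$ \emph{good} if $l$ is the one and only index outside $S_l$ that $S_l$ enables. Note that $S_l$ enables $g+1$ exactly if $g-4\in K$, and $g+2$ exactly if $g\in K$.

\emph{Step 1: Partitions.}
For each good $l$ and each active state, define a partition of $X$ as follows. The sources are singletons, and $D_l$ is in the given state. Every other gadget whose index is enabled by $S_l$ is done. Every remaining gadget $D_j$ is idle, with split output exactly if $j\in S_l$. Thus the pair $b_j$ is split exactly if $j\in S_l$, and the pair $a_j$ exactly if $S_l$ enables $j$. Two vertices of a gate are equivalent if they have the same neighbors in all split pairs.

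The number of split pairs adjacent to a gate is $0$, $1$ or $3$. In the first case the gate is one class. In the second it has two classes, and each vertex of an unsplit adjacent pair has one neighbor in each. In the third all classes involved are singletons. So the partition is equitable for the gate edges. It is also equitable for the final edges, since both or neither of $b_{g+1}$ and $b_{g+2}$ are split.

List these partitions by increasing $l$, and for fixed $l$ in the order of the active states. When we pass to the next good index, the set $S_l$ grows and the active gadget becomes done. Done gadgets remain done, split pairs remain split, and the newly active gadget was idle with unsplit output. Hence each partition refines the previous one. By Lemma~\ref{lem:states}(a), it also follows the previous one in $X$. If at least $g-9$ indices are good, the first $R+1$ partitions form a sequence $P_0,\dots,P_R$ as needed for Lemma~\ref{lem:follow}.

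\emph{Step 2: Choosing $K$.}
Let $v$ be given. If $v$ lies in one of the first $g$ blocks, let $i$ be the index of that block. If $v$ lies in block $g+1$, lies in block $g+2$, or is a source, let $i$ be $g-4$, $g$, or $1$, respectively. Put $K=\{i-3,i-1,i\}$, and add $g+1$ and $g+2$ if this set contains $g-4$ or $g$. If $v$ is not a source, the index of its block belongs to every $S_l$ and is enabled by it. Hence $v$ is a singleton in all partitions of Step~1.

We claim that every $l\in\{1,\dots,g-4\}\setminus\{i-4,\dots,i\}$ is good. For $l>i$ we have $S_l=\{-2,\dots,l-1\}$, and the claim is clear. Let $l\le i-5$. Then $l\notin S_l$, and $S_l$ enables $l$. Suppose that $S_l$ enables some $j$ with $l<j\le g$. Then $j-1\in\{i-3,i-1,i\}$, so $j-3\in\{i-5,i-3,i-2\}$. Among the latter three numbers only $i-3$ lies in $S_l$. Thus $j=i\in S_l$. If $g+1$ or $g+2$ is enabled, it lies in $K$ by construction. This proves the claim, and at least $g-9$ indices are good.

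\emph{Step 3: Hiding the difference.}
Let $h=g+1$ if $i=g$, and $h=g+2$ otherwise. Then $h$ is never enabled, so $D_h$ is idle in $P_R$ and does not contain $v$. Let $X_h$ arise from $X$ by moving crossing $t-1$ of $D_h$ to column ${*}0$. Lemmas~\ref{lem:follow} and~\ref{lem:states}(b) give $(X,v)\equiv_R(X_h,v)$.

Let $\theta_h$ exchange $(\sigma,{*}0,e)$ and $(\sigma,{*}1,e)$ in $D_h$ for all $\sigma$ and $e$, and fix all other vertices. It preserves labels, tree edges and wires. It preserves the gate edges, because the output of $D_h$ is adjacent to no gate. It moves the crossing back and turns the final edges of $X$ into those of $Y$. So $\theta_h$ is an isomorphism from $X_h$ to $Y$ that fixes $v$, which proves the first assertion.

For the second assertion take $K=\{g+1,g+2\}$. Every $l\le g-4$ is good, and both $D_{g+1}$ and $D_{g+2}$ stay idle with split output. In particular $b_{g+1}^0$ is a singleton. Let $X'$ arise from $X$ by moving the last crossing in both gadgets. As before, $(X,b_{g+1}^0)\equiv_R(X',b_{g+1}^0)$. The map $\theta_{g+1}\theta_{g+2}$ is an isomorphism from $X'$ to $X$ that sends $b_{g+1}^0$ to $b_{g+1}^1$.
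\end{proof}

\subsection{The Threshold for Incomparability}\label{sec:main}
It remains to remove the labels and reduce the degree. Call a labeled graph \emph{tame} if every vertex has at most two neighbors with any one label, and every vertex with label $0$ has degree two. The graphs $X$ and $Y$ are tame. Indeed, gates adjacent to a common vertex have different tags. So equally labeled neighbors are two children in the same coordinate, two vertices of one gate, or two vertices of one wire. The following lemma is proved in Appendix~\ref{app:labels}.

\begin{lemma}\label{lem:unlabel}
Let $\Lambda$ be a finite set of at least three labels, including $0$. There are connected graphs $Z_\lambda$ for $\lambda\in\Lambda$, with $Z_0$ a single vertex, and a transformation $X\mapsto\widehat X$ of tame graphs with labels in $\Lambda$ into unlabeled graphs of maximum degree at most three. It replaces each vertex $u$ by a copy $\{u\}\times Z_{\mu(u)}$ and each edge by an edge between the corresponding copies. For all such graphs $X$ and $Y$:
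\begin{enumerate}
\item[(a)] If $(X,v)\equiv_R(Y,w)$, then $(\widehat X,(v,p))\equiv_R(\widehat Y,(w,p))$ for all $p\in V(Z_{\mu(v)})$.
\item[(b)] If $(u,p)$ and $(u',p')$ have the same stable color, then so do $u$ and $u'$.
\end{enumerate}
Moreover, for one prescribed $\lambda\ne0$, the graph $Z_\lambda$ can be enlarged by any number of vertices.
\end{lemma}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for all sufficiently large $n$, the following exist among the connected unlabeled graphs with $n$ vertices and maximum degree three.
\begin{enumerate}
\item Two graphs that are distinguished by $k$-NTs for every $k\ge0$, but not by unfolding trees.
\item Two graphs $G$ and $H$ on the same vertex set that are distinguished by unfolding trees, although
\[
T_{i,k}^v(G)\simeq T_{i,k}^v(H)\qquad\text{for all vertices }v,\text{ all }i\le\infty\text{ and all }k\le n-Cn^{3/4}.
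\]
\item A graph with vertices $u,v$ such that $F_\infty^u\not\simeq F_\infty^v$, although $T_{i,k}^u\simeq T_{i,k}^v$ for all these $i$ and $k$.
\end{enumerate}
Conversely, let $k\ge n$. If unfolding trees distinguish two graphs with $n$ vertices, or two vertices of one such graph, then so do $k$-NTs.
\end{theorem}
\begin{proof}
For 1, we use a connected version of the hexagon and the two triangles from~\cite{Bause}. Let $n\ge8$. Join two triangles by a path of length $n-5$. For the second graph, join two opposite vertices of a hexagon by such a path. Color the vertices of each path by their distance from its nearer end, and give the other four vertices one further color. This coloring is equitable on the disjoint union, and each color occurs equally often in both graphs. So unfolding trees do not distinguish them.

The first graph has diameter $n-3$. Following a longest shortest path and then going back and forth along its last edge shows that one of its $k$-NTs has height at least $n-4+k$. In the second graph any two vertices lie on a cycle of length at most $n-2$. All its $k$-NTs thus have height at most $(n-2)/2+k<n-4+k$.

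For 2 and 3, let $g=t$ be the power of two with $n^{1/4}\le t<2n^{1/4}$, and put $G=\widehat X$ and $H=\widehat Y$. Since the label set is fixed, these graphs have $N+(t+2)ts$ vertices, where $N=O(t^3)$ does not depend on $s$. Choose
\[
s=\left\lfloor\frac{n-N}{(t+2)t}\right\rfloor=\Theta(n^{1/2}).
\]
Fewer than $(t+2)t$ vertices are missing to reach $n$. We add them by enlarging $Z_\lambda$ for the label $\lambda$ of one source. As $(t+2)t-(t-9)(t-1)=12t-9$, the number $R$ of Lemma~\ref{lem:slow} satisfies
\[
R\ge(t+2)t(s+1)-12t(s+1)\ge n-N-12t(s+1)=n-O(n^{3/4}).
\]

In $X$ and in $Y$, the cores, gates and sources induce a connected subgraph. In $G$ and $H$ it becomes a connected subgraph with $O(n^{3/4})$ vertices, and every other vertex is within distance $s$ of it. Hence both graphs are connected with diameter at most some $\delta=O(n^{3/4})$. Lemmas~\ref{lem:slow}, \ref{lem:unlabel}(a) and~\ref{lem:mark} give the isomorphisms in 2 for all $k\le R-2\delta=n-O(n^{3/4})$. They also give those in 3 for the vertices $(b_{g+1}^0,p)$ and $(b_{g+1}^1,p)$ of $G$, with any $p$. By Lemmas~\ref{lem:wl} and~\ref{lem:unlabel}(b), these two vertices have different stable colors, and the color of the second does not occur in $H$.

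Finally let $k\ge n$. Then $T_{\infty,k}^v$ determines $F_n^v$ and thus the color of $v$ in round $n$. In a single graph with $n$ vertices this coloring is stable. Suppose that two such graphs have the same multiset of $k$-NTs. Then they have the same multiset of colors in round $n$, so their disjoint union has at most $n$ classes in that round. One of the first $n$ rounds therefore split no class, and the multisets of stable colors agree.
\end{proof}

\subsection{Consequences for Neural Architectures}
DAG-MLP computes vertex embeddings from neighborhood trees of one or several heights. For $k\le n-Cn^{3/4}$ it therefore gives each vertex the same embedding in $G$ as in $H$, whatever its depth and parameters. No readout of these embeddings can distinguish the graphs.

The proof also excludes some natural repairs. The isomorphism in Lemma~\ref{lem:mark} preserves the distance of each represented vertex from the root. So it does not help to add this distance, or a mark for the root, as a feature. The unpruned unfolding trees with marked root, as used by ID-GNN, fail on the same graphs up to height $n-O(n^{3/4})$.

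\section{Conclusion}
Neighborhood trees and unfolding trees are incomparable on graph level for every fixed redundancy. On graphs with $n$ vertices, the redundancy needed to retain all distinctions made by $1$-WL is $(1-o(1))n$, both for whole graphs and for the vertices of one graph. This remains true at maximum degree three. Our bounds leave an additive gap of $O(n^{3/4})$, and we have not determined the lower-order term.

\appendix

\section{Small Counterexamples and RFGNN}
An \emph{epath} is a walk without repeated vertices, except that its last vertex may equal its first if its length exceeds two. RFGNN computes on \emph{truncated epath trees} (TPTs), the subtrees of unfolding trees formed by the epaths, see~\cite{Chen} and~\cite[Appendix~A]{Bause}. Node-level examples in the spirit of~\cite{Bause} can be combined into small graph-level examples.

\begin{proposition}\label{prop:small}
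There are two connected unlabeled graphs with $18$ vertices that are distinguished by unfolding trees, but neither by $0$-NTs nor by $1$-NTs. There are two such graphs with $16$ vertices that are distinguished by unfolding trees, but not by TPTs of any height.
\end{proposition}
\begin{proof}
Let $A$ be a cycle with one \emph{base} vertex. It has length four for the first statement and length three for the second. Let $A'$ be a path on five vertices whose base is the middle vertex. Take two copies of each of these pieces and connect their bases by a $4$-cycle. The cyclic order is $A,A,A',A'$ in the first graph and $A,A',A,A'$ in the second.

The bases of the copies of $A'$ are exactly the vertices of degree four with a walk of length two to a leaf. Two of them are adjacent in the first graph only. By lifting walks, unfolding trees distinguish the graphs.

Fix a root $v$ and a piece that does not contain $v$. A walk from $v$ can enter this piece only through its base. In the first statement the piece is bipartite, so every step inside it increases or decreases the distance from $v$. A decreasing step raises $j-d(v,u_j)$ by two and is pruned for $k\le1$. In the second statement, an epath cannot return to the base, since the base is not $v$. In both cases the piece contributes exactly two paths of length two below each node representing its base, whether it is $A$ or $A'$.

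The tree of $v$ therefore depends only on the kind of its own piece and its position in that piece. The two graphs consist of the same pieces, so their multisets of trees agree.
\end{proof}

\section{Removing Labels and Reducing the Degree}\label{app:labels}
\begin{proof}[Proof of Lemma~\ref{lem:unlabel}]
For $\lambda\ne0$, take a cycle of length $|\Lambda|$ and attach a pendant vertex to each of its vertices. The pendant vertices are the \emph{ports}, indexed by $\Lambda$. Subdivide every edge once, and attach to every subdivision vertex a path, called its \emph{tail}. This gives $Z_\lambda$. We require that the numbers of vertices of all tails, over all $\lambda$, are distinct and at least two. We place the longest tail in the prescribed $Z_\lambda$, so it can be lengthened at will. The single vertex of $Z_0$ serves as all of its ports.

An edge $uw$ becomes an edge from port $\mu(w)$ in the copy for $u$ to port $\mu(u)$ in the copy for $w$. By tameness, all degrees are at most three. We call $p$ the \emph{position} of the vertex $(u,p)$.

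For (a), run $1$-WL on the marked graphs. We claim that if $u$ and $u'$ have the same color in round $i$, then so do $(u,q)$ and $(u',q)$ for every position $q$. In round $0$, the vertex $(u,q)$ is marked exactly if $u$ is marked and $q=p$. Suppose that $u$ and $u'$ agree in round $i+1$. Then they agree in round $i$, and there is a bijection between their neighbors that preserves round-$i$ colors, and hence labels. Match the neighbors of $(u,q)$ and $(u',q)$ inside the copies by position, and those outside by this bijection. The induction hypothesis gives the claim for $i+1$.

For (b), we first show that the stable color of a vertex determines its position. It determines the degree, and hence by lifting the existence of walks with prescribed degrees. From a vertex of degree three, consider the walks of length at least two that end in a leaf and whose inner vertices all have degree two. An unused port is a leaf, but its neighbor has degree three. So such a walk exists exactly from the subdivision vertices, and its minimum length is the number of vertices of the tail. This identifies the subdivision vertices and their positions.

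The tail vertices are those connected, within the vertices of degree at most two, to a leaf whose neighbor has degree two. Their positions are given by the nearest subdivision vertex and the distance to it. The position of any other vertex is given by the positions of the adjacent subdivision vertices. There are three of these for a cycle vertex, one for a port with $\lambda\ne0$, and none for $Z_0$.

Every edge inside a copy has an end that is not a port, while edges between copies join ports. Thus a lift of a walk inside a copy stays inside a copy. Since the copies are connected, the stable color of any vertex $(u,p)$ determines the tuple $\psi(u)$ of the stable colors of all vertices in its copy, indexed by position.

The tuple $\psi(u)$ determines $\mu(u)$. Through the colors of the ports, it also determines the multiset of the colors at the far ends of the edges leaving the copy. Hence it determines the multiset of the values $\psi(w)$ over the neighbors $w$ of $u$. So $\psi$ defines an equitable partition of the disjoint union of $X$ and $Y$ that refines the labels. It therefore refines the stable coloring, which proves (b).
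\end{proof}

\end{document}
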